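\documentclass{article}

\usepackage{times}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RL}{\mathrm{RL}}
\newcommand{\TM}{\mathrm{TM}}
\newcommand{\dist}{\mathrm{dist}}

\title{Distributed Robust Learning\\ Without Loss of Breakdown Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that a robust learning method can be run on $k$ machines, with one round of communication, without lowering its breakdown point. The Distributed Robust Learning (DRL) framework of Feng, Xu and Mannor turns a base learner with breakdown point $\lambda^*$ into a distributed one with breakdown point $\lambda^*/2$, and no rule that sees only the local estimates does better in general. We let each machine attach to its estimate a list of radii that certify its stability. The resulting framework, Certified DRL (CDRL), has breakdown point at least $\lambda^*$ and at most five times the error of the base learner. This holds for every base learner, every metric parameter space and every placement of the outliers. If a fraction $\gamma$ of the machines fail, CDRL tolerates an outlier fraction $(1-2\gamma)\lambda^*$, and the exact threshold that we prove cannot be raised by a single outlier. When the accuracy of the base learner is known, the certificate is one integer. For a black-box learner the radii are expensive, and we prove that any protocol that passes $\lambda^*/2$ by a constant must make exponentially many calls to the learner or communicate as much as a constant fraction of one machine's data. For robust principal component analysis and robust regression we avoid this barrier: one call to the base learner and a polynomial-time computation on its residuals suffice.
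\end{abstract}

\section{Introduction}

Large data sets pose two difficulties at once. They are stored on many machines, and they are seldom clean. The two difficulties interact, because outliers may be concentrated in a few sources or periods of time, and hence on a subset of the machines. How much robustness must be given up when the data cannot be pooled?

Feng, Xu and Mannor~\cite{fxm} gave a general answer. Their Distributed Robust Learning (DRL) framework runs a base robust learner on each of $k$ machines and returns the geometric median of the $k$ estimates. If the base learner has breakdown point $\lambda^*$, then DRL has breakdown point $\lambda^*/2$~\cite[Theorem~2]{fxm}. The factor $1/2$ is tight: an adversary pushes just over half of the machines just past $\lambda^*$ and leaves the others untouched. A learner that resists $50\%$ of outliers thus resists only $25\%$ once it is distributed.

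This attack has a weakness. A machine that has barely been broken holds an \emph{unstable} estimate, since restoring a few of its samples would bring the estimate back to the truth. An untouched machine holds a very stable estimate. Each machine can measure its stability without knowing which samples are outliers.

In this work we use this observation to build Certified Distributed Robust Learning (CDRL). Each machine reports a family of balls around its estimate, and the fusion step takes a \emph{median of balls}. Suppose that the base learner has error at most $\varepsilon$ when $b=\lambda^*m$ of its $m$ samples are replaced, and that at most $f$ machines fail. We prove that CDRL has error at most $5\varepsilon$ whenever the total number of outliers satisfies
\[
n_1<(k-2f)\left(b+\tfrac12\right).
\]
The algorithm needs to know only $f$. No procedure that works for all base learners tolerates more, even with access to all the data. By comparison, $(\lceil k/2\rceil-f)(b+1)$ outliers, about half as many, can defeat every rule that fuses the estimates alone.

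The costs of CDRL are as follows. (1) \emph{Communication}. There is one round. Besides its estimate, a machine sends one integer if $\varepsilon$ is known. Otherwise it sends $m$ numbers, or at most $1/\delta$ numbers if we accept $\lambda^*-\delta$ in place of $\lambda^*$. (2) \emph{Memory}. No sample leaves its machine. (3) \emph{Computation}. The fusion step takes polynomial time. The radii of a black-box learner require an exhaustive search, and we show that exponentially many calls are necessary for any protocol with little communication. When the problem has informative residuals, one call is enough. We work out two such cases, distributed robust principal component analysis (PCA) and distributed robust regression. In the second, the radii cost one sort of the residuals.

As in~\cite{fxm}, the benchmark for accuracy is the base learner on $m$ samples. We do not claim the reduction in variance that pooling all $km$ samples would bring.

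\subsection{Related Works}

The closest results are those of~\cite{fxm}, which build on Minsker's analysis of the geometric median~\cite{minsker}, and of Tang and Phillips~\cite{tang}. The latter show that, under mild conditions, composing two estimators multiplies their breakdown points. This again gives $\lambda^*/2$ for a median of local estimates. To our knowledge, $\lambda^*/2$ has remained the best guarantee for one-round fusion of a general base learner.

Many later aggregation rules improve the accuracy or efficiency of learning with Byzantine machines~\cite{csx,yin,tu,allouah,li}. Their guarantees require that a majority of the machines send reliable estimates or gradients. Here most of the local estimates may be arbitrarily wrong. Aliakbarpour et al.~\cite{abl} obtain optimal rates for mean estimation with both corrupted users and corrupted samples. Their algorithm is centralized, and it assumes a small outlier fraction within each good user. In certified defenses against poisoning, Mohgaonkar et al.~\cite{mohgaonkar} combine certificates of base classifiers to certify the vote of an ensemble. We use certificates to change the vote.

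Our main idea comes from coding theory. Decoding the inner and outer codes of a concatenated code separately loses a factor of two, and Forney's generalized minimum distance decoding~\cite{forney} recovers it by passing reliabilities to the outer decoder. CDRL is an analogue for an outer repetition code, in which there is no known codebook and correct estimates agree only up to an unknown distance. To handle the unknown distance we adapt the smallest-radius selection of~\cite{ny,hs}. The stability radii are the local moduli of continuity used in differential privacy~\cite{dl,ad}; see also~\cite{ke}. The residual radii are the objective of least trimmed squares~\cite{rousseeuw} and its matrix version~\cite{cdg}. Our two-point arguments follow the modulus-of-continuity method of Donoho and Liu~\cite{donoholiu}.

\section{Preliminaries}

\subsection{Problem Setup}

Let $(\Theta,\dist)$ be a metric space containing the ground truth $\theta^\star$, and let $\mathcal Z$ be a sample space. A \emph{block} is an element of $\mathcal Z^m$, and $d_H(Y,Y')$ is the number of positions in which two blocks differ. A base learner is an arbitrary map $\RL:\mathcal Z^m\to\Theta$.

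Machine $j\in[k]=\{1,\ldots,k\}$ has a \emph{clean block} $S_j$ of authentic samples. An adversary who sees everything replaces some of the samples, and the machine observes only the resulting block $X_j$. Added outliers are covered by imagining an unseen authentic sample in the position of each one. The adversary may also make some machines \emph{fail}, in which case their data and messages are arbitrary. Missing or malformed messages are replaced by a default. We write $n_1$ for the sum of $d_H(X_j,S_j)$ over the machines that have not failed, and $\lambda=n_1/(km)$ for the outlier fraction.

\begin{definition}[Regular Block]
A block $S$ is $(b,\varepsilon)$-regular if $\dist(\RL(Y),\theta^\star)\le\varepsilon$ for every block $Y$ with $d_H(Y,S)\le b$.
\end{definition}

Throughout, $b\in\{0,\ldots,m\}$ and $0\le\varepsilon<\infty$. A block is $(b,\varepsilon)$-regular for some $\varepsilon$ exactly when $b$ replacements cannot break $\RL$ down in the sense of~\cite{dh}. Accordingly we write $\lambda^*=b/m$, and we measure breakdown points by the largest fraction of outliers that is tolerated.

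\subsection{Median of Balls}

We now introduce the fusion rule. A \emph{report} consists of a point $\widehat\theta_j\in\Theta$ and radii $\rho_j(1),\ldots,\rho_j(m)\in[0,\infty]$. We always set $\rho_j(0)=0$. The report represents $m+1$ balls centered at $\widehat\theta_j$. Ball $0$ has weight $1/2$, and every other ball has weight $1$. Given $\theta\in\Theta$ and a scale $r\in[0,\infty)$, ball $u$
\begin{align*}
\text{\emph{supports} }\theta&\quad\text{if }\ \dist(\widehat\theta_j,\theta)\le r\ \text{ and }\ \rho_j(u)\le r,\\
\text{\emph{opposes} }\theta&\quad\text{if }\ \dist(\widehat\theta_j,\theta)>\rho_j(u)+r.
\end{align*}
The \emph{score} $s_j(\theta,r)$ is the weight of the supporting balls of report $j$ minus the weight of its opposing balls. It is a nondecreasing, right-continuous step function of $r$, and it is positive for large $r$.

For an integer $0\le f<k/2$, let $\TM_f(a_1,\ldots,a_k)$ be the average of the entries that remain after the $f$ largest and the $f$ smallest are removed. This trimmed mean is nondecreasing in each entry, and it commutes with negation and with adding a constant.

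\begin{definition}[Median of Balls]
\label{def:mob}
Let $s(\theta,r)=\TM_f(s_1(\theta,r),\ldots,s_k(\theta,r))$. Choose $(i,r)\in[k]\times[0,\infty)$ to minimize $r$ subject to $s(\widehat\theta_i,r)>0$. The median of balls is $\widetilde\theta=\widehat\theta_i$.
\end{definition}

The minimum is attained. It can be found from the pairwise distances of the centers by checking the $O(km)$ jump points for each $i$.

Call a report \emph{$(b,\varepsilon)$-valid for the count} $t_j\in\{0,\ldots,m\}$ if, for all $u\in\{0,\ldots,m\}$,
\begin{align}
\rho_j(u)&\le2\varepsilon&&\text{whenever }u\le b-t_j,\tag{V1}\\
\dist(\widehat\theta_j,\theta^\star)&\le\rho_j(u)+\varepsilon&&\text{whenever }u\ge t_j-b.\tag{V2}
\end{align}
Every report is regarded as valid for $t_j=\infty$. The next lemma is the robustness property of the median of balls.

\begin{lemma}[Robustness of the Median of Balls]
\label{lem:mob}
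Suppose that report $j$ is $(b,\varepsilon)$-valid for $t_j$, for each $j\in[k]$, and that $\TM_f(t_1,\ldots,t_k)<b+\frac12$. Then $\dist(\widetilde\theta,\theta^\star)\le5\varepsilon$.
\end{lemma}

\begin{proof}
Fix $j$ with $t_j<\infty$. Call ball $u$ \emph{tight} if $u\le b-t_j$, and \emph{suspect} if $u<t_j-b$. If $t_j\le b$, the tight balls weigh $\frac12+b-t_j$ and no ball is suspect. If $t_j>b$, the suspect balls weigh $t_j-b-\frac12$ and no ball is tight. In both cases
\[
\text{weight of tight balls}-\text{weight of suspect balls}=b+\tfrac12-t_j.
\]
If $t_j\le b$, then (V2) with $u=0$ gives $\dist(\widehat\theta_j,\theta^\star)\le\varepsilon$. So a tight ball has its center within $\varepsilon$ of $\theta^\star$ and, by (V1), radius at most $2\varepsilon$. We examine two kinds of points at the scale $r=2\varepsilon$.

First let $\dist(\theta,\theta^\star)\le\varepsilon$. Every tight ball supports $\theta$. A ball that is not suspect has $\dist(\widehat\theta_j,\theta)\le\rho_j(u)+2\varepsilon$ by (V2), so it does not oppose $\theta$. Hence
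\begin{equation}
\label{eq:near}
s_j(\theta,2\varepsilon)\ge b+\tfrac12-t_j.
\end{equation}

Next let $\dist(\theta,\theta^\star)>5\varepsilon$. Every tight ball has $\dist(\widehat\theta_j,\theta)>4\varepsilon\ge\rho_j(u)+2\varepsilon$, so it opposes $\theta$. If a ball that is not suspect supported $\theta$, then (V2) would give $\dist(\theta,\theta^\star)\le2\varepsilon+\rho_j(u)+\varepsilon\le5\varepsilon$, a contradiction. Hence
\begin{equation}
\label{eq:far}
s_j(\theta,2\varepsilon)\le t_j-b-\tfrac12.
\end{equation}

Both inequalities hold trivially when $t_j=\infty$. Applying $\TM_f$ to \eqref{eq:near} and \eqref{eq:far}, we find that $s(\theta,2\varepsilon)>0$ for points of the first kind and $s(\theta,2\varepsilon)<0$ for points of the second kind.

By hypothesis some $i$ has $t_i\le b$, and then $\widehat\theta_i$ is of the first kind. The minimal scale $r$ in Definition~\ref{def:mob} is therefore at most $2\varepsilon$. It follows that $s(\widetilde\theta,2\varepsilon)\ge s(\widetilde\theta,r)>0$, so $\widetilde\theta$ is not of the second kind.
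\end{proof}

A median of points needs most of the counts $t_j$ to be at most $b$. The median of balls needs this only of their trimmed average. With $f=0$, a single accurate machine can outweigh many that are barely broken.

\section{Certified Distributed Robust Learning}

This section describes the framework, proves its guarantees and their optimality, and then studies the cost of the radii.

\subsection{The CDRL Framework}

The division step is that of DRL: machine $j$ computes $\widehat\theta_j=\RL(X_j)$. In the new \emph{certification} step it computes the \emph{stability radii}
\begin{equation}
\label{eq:stab}
\rho_j(u)=\sup\left\{\dist(\RL(Y),\widehat\theta_j):d_H(Y,X_j)\le u\right\}.
\end{equation}
The fusion step takes the median of balls. Algorithm~\ref{alg:cdrl} summarizes the procedure.

\begin{algorithm}[h]
\caption{CDRL framework}
\label{alg:cdrl}
\begin{algorithmic}
\STATE {\bfseries Input:} Blocks $X_1,\ldots,X_k$, base learner $\RL$, failure bound $f<k/2$.
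\FOR{$j=1,\ldots,k$ in parallel}
\STATE Compute $\widehat\theta_j=\RL(X_j)$ and the radii $\rho_j$.
\STATE Send $(\widehat\theta_j,\rho_j)$ to the aggregator.
\ENDFOR
\STATE {\bfseries Output:} The median of balls $\widetilde\theta$ of the $k$ reports.
\end{algorithmic}
\end{algorithm}

\subsection{Main Results: Robustness of CDRL}

\begin{theorem}[Robustness Property of CDRL]
\label{thm:main}
Let $\widetilde\theta$ be the output of CDRL with the radii~\eqref{eq:stab}. The following holds for all $b$ and $\varepsilon$ simultaneously. If at most $f$ machines have failed or have a clean block that is not $(b,\varepsilon)$-regular, and if
\begin{equation}
\label{eq:threshold}
n_1<(k-2f)\left(b+\tfrac12\right),
\end{equation}
then $\dist(\widetilde\theta,\theta^\star)\le5\varepsilon$.
\end{theorem}

\begin{proof}
Put $t_j=\infty$ for the exceptional machines and $t_j=d_H(X_j,S_j)$ for the others. We check that the reports of the latter are valid.

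If $u\le b-t_j$ and $d_H(Y,X_j)\le u$, then both $Y$ and $X_j$ are within Hamming distance $b$ of $S_j$. Both $\RL(Y)$ and $\widehat\theta_j$ are then within $\varepsilon$ of $\theta^\star$, which gives (V1).

If $u\ge t_j-b$, let $Y$ be obtained from $X_j$ by restoring $\min\{u,t_j\}$ of the replaced samples. Then $d_H(Y,X_j)\le u$ and $d_H(Y,S_j)\le b$. So $\RL(Y)$ is within $\rho_j(u)$ of $\widehat\theta_j$ and within $\varepsilon$ of $\theta^\star$, which gives (V2).

Trimming removes all infinite counts, so $\TM_f(t_1,\ldots,t_k)\le n_1/(k-2f)<b+\frac12$. Lemma~\ref{lem:mob} completes the proof.
\end{proof}

Since the algorithm uses neither $b$ nor $\varepsilon$, it preserves the whole error curve of the base learner. With $f=0$, its error is at most five times the worst error that $\RL$ could make on one of the clean blocks with $\lceil n_1/k\rceil$ replacements. Up to this factor, an adversarial placement of the outliers is no worse than an even one.

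For comparison with~\cite[Theorem~1]{fxm} we give a probabilistic form. Let $\psi(a;\beta)=a\log\frac a\beta+(1-a)\log\frac{1-a}{1-\beta}$.

\begin{corollary}
\label{cor:prob}
Let $0<\beta<\alpha<1/2$ and $0\le\gamma<\frac{\alpha-\beta}{1-\beta}$. Suppose that a fixed set of $\gamma k$ machines fail, that the clean blocks are independent, and that each is $(b,\varepsilon)$-regular with probability at least $1-\beta$. Take $f=\lfloor\alpha k\rfloor$. With probability at least
\begin{equation}
\label{eq:prob}
1-\exp\left(-k(1-\gamma)\,\psi\Big(\frac{\alpha-\gamma}{1-\gamma};\beta\Big)\right),
\end{equation}
we have $\dist(\widetilde\theta,\theta^\star)\le5\varepsilon$ for every contamination with $\lambda\le(1-2\alpha)\lambda^*$.
\end{corollary}

\begin{proof}
By the Chernoff bound, with probability at least \eqref{eq:prob} at most $(\alpha-\gamma)k$ of the other $(1-\gamma)k$ machines have an irregular block. Then at most $f$ machines are exceptional. Also $n_1\le(1-2\alpha)kb\le(k-2f)b$, so Theorem~\ref{thm:main} applies.
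\end{proof}

\begin{remark}[Short reports]
\label{rem:short}
Valid reports can be compressed in two ways.

If $\varepsilon$ is known, machine $j$ sends only the largest $u_j\le m$ such that $\rho_j(u)\le2\varepsilon$ for all $u\le u_j$. The aggregator uses the radius $2\varepsilon$ for $1\le u\le u_j$ and $\infty$ for $u>u_j$. This keeps (V1), and it keeps (V2) because no radius decreases. So Theorem~\ref{thm:main} holds for this $\varepsilon$ with $\lceil\log_2(m+1)\rceil$ extra bits per machine.

If $\varepsilon$ is unknown, fix $0<\delta\le\lambda^*$ and $g=\lceil\delta m\rceil$. The machine sends the at most $1/\delta$ numbers $\rho_j(g),\rho_j(2g),\ldots$. In place of $\rho_j(u)$ the aggregator uses $\rho_j(g\lceil u/g\rceil)$, read as $\infty$ if the index exceeds $m$. Since $u\le g\lceil u/g\rceil\le u+g-1$, this report is $(b-g+1,\varepsilon)$-valid. The guarantees therefore hold with $\lambda^*-\delta$ in place of $\lambda^*$.
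\end{remark}

\begin{remark}[Keeping the accuracy of another rule]
Under light contamination the geometric median has a constant close to $1$, which is better than $5$. If $\varepsilon$ is known, both advantages can be kept. Let $\theta'$ be the output of any other rule. Return $\theta'$ if $\dist(\theta',\widetilde\theta)\le10\varepsilon$, and return $\widetilde\theta$ otherwise. Under the hypotheses of Theorem~\ref{thm:main}, the error is at most $\min\{\dist(\theta',\theta^\star),15\varepsilon\}$, because $\theta'$ is rejected only when its error exceeds $5\varepsilon$.
\end{remark}

We turn to the breakdown point, and show that \eqref{eq:threshold} is exact.

\begin{theorem}[Breakdown Point of CDRL]
\label{thm:bp}
Let $2b+1\le m$, and let the adversary control up to $f<k/2$ machines.
\begin{enumerate}
\item[(a)] If $\RL$ stays bounded under $b$ replacements in each clean block, then CDRL stays bounded under every contamination satisfying \eqref{eq:threshold}. In particular $\lambda_{\mathrm{CDRL}}\ge(1-2f/k)\lambda^*$, and $\lambda_{\mathrm{CDRL}}\ge\lambda^*$ when $f=0$.
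\end{enumerate}
Now let $\RL$ return the $(b+1)$th smallest of $m$ real numbers, and consider only instances in which all clean blocks are $(b,0)$-regular.
\begin{enumerate}
\item[(b)] If $\lceil(k-2f)(b+\frac12)\rceil$ outliers are allowed, every function of $X_1,\ldots,X_k$ has unbounded error.
\item[(c)] If $(\lceil k/2\rceil-f)(b+1)$ outliers are allowed, every function of $\widehat\theta_1,\ldots,\widehat\theta_k$ has unbounded error.
\end{enumerate}
\end{theorem}

\begin{proof}
In (a), the $k$ clean blocks are $(b,\varepsilon)$-regular for a common finite $\varepsilon$, so Theorem~\ref{thm:main} applies.

For the rest, fix $D>0$, and let $Y_a$ be the block with $a$ zeros followed by $m-a$ copies of $D$. After $b$ replacements, $Y_{2b+1}$ still has at least $b+1$ zeros and has at most $b$ negative entries. It is thus $(b,0)$-regular for $\theta^\star=0$. Likewise $Y_0$ is $(b,0)$-regular for $\theta^\star=D$. In the first world $\theta^\star=0$ and all clean blocks are $Y_{2b+1}$. In the second world $\theta^\star=D$ and all clean blocks are $Y_0$.

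For (b), let $f$ machines hold $Y_{2b+1}$, let $f$ machines hold $Y_0$, and let the others hold $Y_b$ and $Y_{b+1}$ alternately. In either world, one group of $f$ machines is clean and the other has failed. The remaining counts alternate between $b$ and $b+1$, so their sum is at most $\lceil(k-2f)(b+\frac12)\rceil$. The data are the same in both worlds, so the error is at least $D/2$ in one of them.

For (c), note that $b+1$ replacements turn $Y_{2b+1}$ into $Y_b$, on which $\RL$ returns $D$. They also turn $Y_0$ into $Y_{b+1}$, on which it returns $0$. In either world, $f$ failures and the allowed outliers can thus make the first $\lceil k/2\rceil$ estimates equal to $0$ and the others equal to $D$. Again the error is at least $D/2$ in one world. Since $D$ is arbitrary, the claims follow.
\end{proof}

For $m=2b+1$, the learner in (b) and (c) is the sample median. Table~\ref{tab:bp} shows the resulting thresholds.

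\begin{table}[h]
\centering
\caption{Thresholds of Theorem~\ref{thm:bp}, as rounded outlier fractions, for the sample median with $k=100$ and $m=10{,}001$.}
\label{tab:bp}
\small
\begin{tabular}{l|cccc}
\hline
Failed machines $f$ & $0$ & $10$ & $25$ & $40$\\
\hline
Limit for DRL and any fusion of estimates & $0.25$ & $0.20$ & $0.125$ & $0.05$\\
CDRL (optimal) & $0.50$ & $0.40$ & $0.25$ & $0.10$\\
\hline
\end{tabular}
\end{table}

Theorem~\ref{thm:bp}(b) concerns one learner and one kind of constraint on the adversary. Could centralization help much more for some other problem or constraint? The next theorem says that it cannot, as long as the assumptions on the authentic data are made block by block.

A \emph{model} is a nonempty set $\mathcal M\subseteq\mathcal Z^m\times\Theta$. Let $\mathcal T$ be any nonempty set of vectors in $\{0,\ldots,m,\infty\}^k$. An instance is \emph{admissible} if $(S_j,\theta^\star)\in\mathcal M$ for all $j$ and, for some $t\in\mathcal T$, we have $d_H(X_j,S_j)\le t_j$ for all $j$ and only machines with $t_j=\infty$ fail. Let $E$ be the infimum, over all functions of $X_1,\ldots,X_k$, of the worst error on admissible instances.

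\begin{theorem}[Other Models and Outlier Distributions]
\label{thm:model}
For every $\mathcal M$ and $\mathcal T$ there is a one-round protocol, in which each machine sends one point of $\Theta$ and one integer in $\{0,\ldots,m\}$, whose error is at most $4E$ on every admissible instance.
\end{theorem}

\begin{proof}
Let $h=\max_{t,t'\in\mathcal T}\min_j(t_j+t'_j)$ and
\[
\omega=\sup\left\{\dist(\theta,\theta'):(S,\theta),(S',\theta')\in\mathcal M,\ d_H(S,S')\le h\right\}.
\]
Take $t,t'$ attaining $h$, and take two pairs as in the supremum. Since $t_j+t'_j\ge d_H(S,S')$, there are blocks $X_j$ with $d_H(X_j,S)\le t_j$ and $d_H(X_j,S')\le t'_j$. These data are admissible for both $\theta$ and $\theta'$. Hence $\omega\le2E$. If $h=\infty$, any parameter that occurs in $\mathcal M$ has error at most $\omega$, so assume that $h<\infty$.

Machine $j$ chooses $(\widehat S_j,\widehat\theta_j)\in\mathcal M$ to minimize $u_j=d_H(X_j,\widehat S_j)$, and sends $(\widehat\theta_j,u_j)$. The aggregator returns any $\theta$ for which some $t'\in\mathcal T$ satisfies, for all $j$,
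\[
u_j\le t'_j\qquad\text{and}\qquad u_j+t'_j\le h\ \Longrightarrow\ \dist(\widehat\theta_j,\theta)\le\omega.
\]
The point $\theta^\star$ qualifies with the true vector $t$. This is trivial where $t_j=\infty$, and elsewhere $u_j\le t_j$ and $d_H(\widehat S_j,S_j)\le u_j+t_j$. If $\theta$ qualifies with $t'$, choose $j$ with $t_j+t'_j\le h$. Then $u_j+t_j\le h$ and $u_j+t'_j\le h$. Both $\theta$ and $\theta^\star$ are thus within $\omega$ of $\widehat\theta_j$, and $\dist(\theta,\theta^\star)\le2\omega\le4E$.
\end{proof}

\subsection{Computing the Radii}

So far we have ignored the time spent on each machine. Evaluating \eqref{eq:stab} directly takes exponentially many calls to $\RL$. Another way to pass $\lambda^*/2$ is to move $m$ randomly chosen samples to one machine. We show that, for a black-box learner, one of these two costs must be paid.

We allow randomized protocols with any number of rounds. The $k$ machines and the aggregator write at most $B$ bits on a common blackboard, whose content and a shared random string determine who writes next. Each party has access to $\RL$ only through at most $Q\ge1$ calls.

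\begin{theorem}[Cost of Passing $\lambda^*/2$]
\label{thm:oracle}
Let $k$ be even, let $h\ge1$ be an integer with $b+2h\le m$, and let $\mathcal Z=[k]\times[m]\times\{0,1\}^\ell$ and $\Theta=\mathbb R$. Consider the learners and instances for which no machine fails, $n_1\le k(b+h)/2$, and every block of $m$ distinct authentic samples, taken from any machines, is $(b,0)$-regular. If a protocol has error less than $1/2$ with probability at least $3/4$ on each of them, then
\[
B+\log_2Q\ \ge\ h\big(\ell-\log_2(2m)\big)-\log_2\big(4(k+1)\big).
\]
\end{theorem}

\begin{proof}
Let $X_{ji}=(j,i,\xi_{ji})$ and $X'_{ji}=(j,i,\xi'_{ji})$, where all the strings $\xi_{ji},\xi'_{ji}$ are independent and uniform. Machine $j$ observes $X_j=(X_{j1},\ldots,X_{jm})$. The aggregator is party $0$ and has no data. Split $[k]$ into halves $G_0$ and $G_1$. Let $A_j(Y)=1$ if $j\in G_1$ and $Y$ contains more than $m-b-h$ distinct samples of $X_j$, and let $A_j(Y)=0$ otherwise.

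In world $a\in\{0,1\}$, set $\theta^\star=a$. The authentic sample $S_{ji}$ is $X'_{ji}$ if $j\notin G_a$ and $i\le b+h$, and it is $X_{ji}$ otherwise. The learner is
\[
\RL_a(Y)=\begin{cases}a&\text{if $Y$ contains at least $m-b$ distinct authentic samples},\\ \max_lA_l(Y)&\text{otherwise}.\end{cases}
\]
Both worlds satisfy the hypotheses of the theorem.

The variables \emph{hidden} from party $j$ are the $X_{li}$ with $l\ne j$ and all the $X'_{li}$. Call a query $Y$ of party $j$ \emph{lucky} if it contains at least $h$ distinct values of hidden variables. We claim that $\RL_a(Y)=A_j(Y)$ in both worlds whenever $Y$ is not lucky. In the first case of the definition of $\RL_a$, the query contains more than $m-b-h$ distinct authentic samples that are not hidden values. These are unreplaced samples of $X_j$, which forces $j\in G_a$ and $A_j(Y)=a$. In the second case, $A_l(Y)=0$ for all $l\ne j$, because $h-1\le m-b-h$. This proves the claim.

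Consider the reference run in which the calls of each party $j$ are answered by $A_j$, and use the same random string in this run and in both worlds. If the reference run has no lucky query, the three runs coincide. With probability at least $1/2$ the protocol succeeds in both worlds, and then its two outputs differ. So the reference run has a lucky query with probability at least $1/2$.

Now fix the random string, a party $j$, and one of the fewer than $2^{B+1}$ possible contents of the blackboard. The at most $Q$ queries that party $j$ would make with this content and the oracle $A_j$ are functions of $X_j$. They are thus independent of the hidden variables. The first two coordinates of an entry of a query leave at most two hidden variables that it can equal, and distinct values must match distinct variables. Each query is therefore lucky with probability at most $\binom mh2^h2^{-\ell h}\le(2m2^{-\ell})^h$. A union bound gives
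\[
\tfrac12\le(k+1)\,2^{B+1}Q\,(2m2^{-\ell})^h,
\]
which is the assertion.
\end{proof}

For instance, take $h=2\delta m$ for a small constant $\delta$, and $\ell\ge2\log_2(2km)$. Tolerating $\lambda=\lambda^*/2+\delta$ then requires $B+\log_2Q=\Omega(\delta m\ell)$ for large $m$. An efficient protocol with short messages must therefore know something about the problem. We now show that informative residuals are enough.

Let $R(\theta,z)$ be a vector that measures the misfit of $\theta$ on the sample $z$. For weights $w\in[0,1]^m$ write $|w|=\sum_iw_i$ and
\[
V(\theta,Y,w)=\Big\|\frac1m\sum_{i=1}^mw_iR(\theta,Y_i)R(\theta,Y_i)^\top\Big\|_{\mathrm{op}}^{1/2}.
\]
This quantity is nondecreasing in each $w_i$. Let $2b<m$, $\sigma\ge0$ and $0<\kappa\le L$.

\begin{definition}[Identifying Block]
A block $S$ is $(\kappa,L,\sigma)$-identifying if, for all $\theta\in\Theta$ and all $w$ with $|w|\ge m-2b$,
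\[
\kappa\,\dist(\theta,\theta^\star)-\sigma\le V(\theta,S,w)\le L\,\dist(\theta,\theta^\star)+\sigma.
\]
\end{definition}

The \emph{residual radii} are $\rho_j(u)=\infty$ for $u>b$ and
\begin{equation}
\label{eq:res}
\rho_j(u)=\frac1\kappa\min\left\{V(\widehat\theta_j,X_j,w):|w|\ge m-b+u\right\},\qquad1\le u\le b.
\end{equation}
They require $b$ and $\kappa$, but not $L$, $\sigma$ or $\varepsilon$. The square of each is the value of a semidefinite program, and no further call to $\RL$ is made.

\begin{theorem}[CDRL with One Call per Machine]
\label{thm:res}
Run CDRL with the radii \eqref{eq:res}, or with any values between these and their doubles. Then Theorem~\ref{thm:main} and Corollary~\ref{cor:prob} hold for the given $b$, with ``$(b,\varepsilon)$-regular'' replaced by ``$(b,\varepsilon)$-regular and $(\kappa,L,\sigma)$-identifying'', and with the error bound $5(L\varepsilon+\sigma)/\kappa$.
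\end{theorem}

\begin{proof}
Let $\varepsilon'=(L\varepsilon+\sigma)/\kappa$, so that $\varepsilon'\ge\max\{\varepsilon,\sigma/\kappa\}$. By Lemma~\ref{lem:mob}, it suffices to show that a machine that is not exceptional sends a report that is $(b,\varepsilon')$-valid for $t_j=d_H(X_j,S_j)$.

Suppose that $t_j\le b$. Then $\dist(\widehat\theta_j,\theta^\star)\le\varepsilon$, which gives (V2). For $1\le u\le b-t_j$, the indicator $w$ of the unreplaced positions is feasible in \eqref{eq:res}. It satisfies $V(\widehat\theta_j,X_j,w)=V(\widehat\theta_j,S_j,w)\le L\varepsilon+\sigma$. Thus $\rho_j(u)\le\varepsilon'$, and (V1) holds even after doubling.

Suppose that $t_j>b$. Then (V1) is void, and (V2) is trivial for $u>b$. Let $t_j-b\le u\le b$, let $w$ attain the minimum in \eqref{eq:res}, and obtain $w'$ by setting $w$ to zero at the replaced positions. Since $|w'|\ge m-b+u-t_j\ge m-2b$,
\[
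\kappa\rho_j(u)\ge V(\widehat\theta_j,S_j,w')\ge\kappa\,\dist(\widehat\theta_j,\theta^\star)-\sigma.
\]
This gives (V2).
\end{proof}

The compressions of Remark~\ref{rem:short} apply to these reports, with $\varepsilon'$ in place of $\varepsilon$.

\section{Example I: Distributed Robust PCA}

We apply Theorem~\ref{thm:res} to the two problems treated in~\cite{fxm}. The following assumptions are in force in both examples. The authentic samples are i.i.d. We have $1\le b<m/2$, and we put
\[
\eta=1-2\lambda^*,\qquad\kappa=\eta^{3/2}/5.
\]
The base learner is arbitrary, except that for every value of the ground truth a clean block is $(b,\varepsilon)$-regular with probability at least $1-\beta_0\ge3/4$. Finally, $\alpha$, $\gamma$ and $f$ are as in Corollary~\ref{cor:prob}, with $\beta=\beta_0+4e^{-c\eta^2m}$. The letters $c$ and $C$ denote the absolute constants of the next lemma.

\begin{lemma}[Weighted Gaussian Samples]
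\label{lem:gauss}
Let $0<\tau\le1$, let $m\ge Cq/\tau^2$, and let $g_1,\ldots,g_m\sim\mathcal N(0,I_q)$ be independent. With probability at least $1-2e^{-c\tau^2m}$, for all $v\in\mathbb R^q$ and $w\in[0,1]^m$,
\[
\frac1m\sum_iw_i\langle g_i,v\rangle^2\le4\|v\|_2^2,
\]
and the left side is at least $\tau^3\|v\|_2^2/25$ whenever $|w|\ge\tau m$.
\end{lemma}

\begin{proof}
An $m\times q$ standard Gaussian matrix has norm at most $\sqrt m+\sqrt q+x$ with probability at least $1-e^{-x^2/2}$~\cite{ds}. Taking $x=\sqrt m/2$ and $C\ge4$ gives the upper bound.

For a unit vector $v$, the slab $\{g:|\langle g,v\rangle|\le0.3\tau\}$ has probability at most $0.3\tau\sqrt{2/\pi}\le\tau/4$. Slabs are intersections of two halfspaces, so they have VC dimension $O(q)$. For a class of VC dimension $\nu$, all empirical frequencies are within $C_0\sqrt{\nu/m}+x$ of their expectations with probability at least $1-e^{-2mx^2}$, where $C_0$ is absolute (\cite[Section~8.3]{vershynin} and the bounded differences inequality). Take $x=\tau/8$ and $C$ large. Then each slab contains at most $\tau m/2$ samples. If $|w|\ge\tau m$, the samples outside the slab have weight at least $\tau m/2$. The left side is then at least $(0.3\tau)^2\tau/2\ge\tau^3/25$.
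\end{proof}

The second lemma lets us bound the noise level by the error of the base learner.

\begin{lemma}
\label{lem:two}
If the distributions of one sample under $\theta$ and under $\theta'$ are within $\lambda^*$ in total variation, then $\dist(\theta,\theta')\le2\varepsilon$.
\end{lemma}

\begin{proof}
Couple clean blocks $S$ and $S'$ for the two parameters so that $\mathbb E\,d_H(S,S')\le b$. By Markov's inequality, $d_H(S,S')\ge2b+1$ with probability less than $1/2$. So with positive probability both blocks are regular and $d_H(S,S')\le2b$. Some block $Y$ is then within Hamming distance $b$ of both, and $\RL(Y)$ is within $\varepsilon$ of both parameters.
\end{proof}

In PCA, an authentic sample is $\mathbf x=U\mathbf z+\sigma_e\mathbf v$. Here $U\in\mathbb R^{p\times d}$ has orthonormal columns, $1\le d<p$, and $\mathbf z\sim\mathcal N(0,I_d)$ and $\mathbf v\sim\mathcal N(0,I_p)$ are independent. The space $\Theta$ consists of the orthogonal projections of rank $d$ with the operator norm, and the ground truth is $P^\star=UU^\top$. The algorithm CDRL-RPCA is Algorithm~\ref{alg:cdrl} with the radii \eqref{eq:res} for the residual
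\[
R(P,\mathbf x)=(I-P)\mathbf x.
\]

\begin{theorem}[Performance Guarantee for CDRL-RPCA]
\label{thm:pca}
Let $m\ge C(p+d/\eta^2)$. With probability at least \eqref{eq:prob}, for every contamination with $\lambda\le(1-2\alpha)\lambda^*$, the output $\widetilde P$ satisfies
\[
\|\widetilde P-P^\star\|_{\mathrm{op}}\le\frac{\min\{50(\varepsilon+\sigma_e),\ 75\varepsilon/\lambda^*\}}{(1-2\lambda^*)^{3/2}}.
\]
\end{theorem}

\begin{proof}
Write a clean block as the matrix $S=UZ+\sigma_eN$, and let $W=\mathrm{diag}(w)$. Then
\[
V(P,S,w)=m^{-1/2}\big\|(I-P)UZW^{1/2}+\sigma_e(I-P)NW^{1/2}\big\|_{\mathrm{op}}.
\]
Apply Lemma~\ref{lem:gauss} to the columns of $Z$ with $\tau=\eta$, and to those of $N$ with $\tau=1$. With probability at least $1-4e^{-c\eta^2m}$, the following holds for all $P$ and all $w$ with $|w|\ge\eta m=m-2b$. The second summand, scaled by $m^{-1/2}$, has norm at most $2\sigma_e$. The first, scaled likewise, has norm between $\kappa\|(I-P)U\|_{\mathrm{op}}$ and $2\|(I-P)U\|_{\mathrm{op}}$. Since $P$ and $P^\star$ have equal rank, $\|(I-P)U\|_{\mathrm{op}}=\|P-P^\star\|_{\mathrm{op}}$. The block is thus $(\kappa,2,2\sigma_e)$-identifying, and Theorem~\ref{thm:res} gives the first bound.

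The second bound follows from the first if $\sigma_e=0$. It is trivial if $\varepsilon\ge1/2$, because $\Theta$ has diameter $1$. Otherwise, rotate one column of $U$ out of the range of $P^\star$ by an angle $\phi$ with $\sin\phi=\min\{1,2\sigma_e\lambda^*\}$. This moves the projection by $\sin\phi$. The Kullback--Leibler divergence between the two Gaussian distributions is $\sin^2\phi/(2\sigma_e^2(1+\sigma_e^2))$. By Pinsker's inequality their total variation distance is at most $\lambda^*$. Lemma~\ref{lem:two} gives $\sin\phi\le2\varepsilon<1$, and so $\sigma_e\le\varepsilon/\lambda^*$. As $\lambda^*<1/2$, we get $50(\varepsilon+\sigma_e)\le75\varepsilon/\lambda^*$.
\end{proof}

The error of CDRL-RPCA is therefore that of the base learner times a factor depending only on $\lambda^*$. The factor is free of $p$, $d$ and $k$, and the algorithm runs in polynomial time whenever the base learner does.

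\section{Example II: Distributed Robust Regression}

An authentic sample is now a pair $(\mathbf x,y)$ with $y=\langle\theta^\star,\mathbf x\rangle+\sigma_ev$, where $\mathbf x\sim\mathcal N(0,I_p)$ and $v\sim\mathcal N(0,1)$ are independent. The space $\Theta$ is $\mathbb R^p$ with the Euclidean norm, and $R(\theta,(\mathbf x,y))=y-\langle\theta,\mathbf x\rangle$. Since the residual is a scalar, the minimum in \eqref{eq:res} is attained by keeping the smallest squared residuals. This gives Algorithm~\ref{alg:rlr}, which adds $O(mp+m\log m)$ operations per machine to the base learner.

\begin{algorithm}[h]
\caption{CDRL-RLR}
\label{alg:rlr}
\begin{algorithmic}
\STATE {\bfseries Input:} Blocks $X_1,\ldots,X_k$, base learner $\RL$, integers $b$ and $f$.
\STATE Set $\kappa=(1-2b/m)^{3/2}/5$.
\FOR{$j=1,\ldots,k$ in parallel}
\STATE Compute $\widehat\theta_j=\RL(X_j)$ and sort its squared residuals: $q_1\le\cdots\le q_m$.
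\STATE Set $\rho_j(u)=\kappa^{-1}\big(\frac1m\sum_{i\le m-b+u}q_i\big)^{1/2}$ for $1\le u\le b$, and $\rho_j(u)=\infty$ for $u>b$.
\STATE Send $(\widehat\theta_j,\rho_j)$ to the aggregator.
\ENDFOR
\STATE {\bfseries Output:} The median of balls $\widetilde\theta$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Performance Guarantee for CDRL-RLR]
\label{thm:rlr}
Let $m\ge Cp/\eta^2$. With probability at least \eqref{eq:prob}, for every contamination of covariates and responses with $\lambda\le(1-2\alpha)\lambda^*$,
\[
\|\widetilde\theta-\theta^\star\|_2\le\frac{50(\varepsilon+\sigma_e)}{(1-2\lambda^*)^{3/2}}\le\frac{75\,\varepsilon}{\lambda^*(1-2\lambda^*)^{3/2}}.
\]
\end{theorem}

\begin{proof}
On a clean block the residuals are $\langle\theta^\star-\theta,\mathbf x_i\rangle+\sigma_ev_i$, and $V$ is a weighted Euclidean seminorm of them. Apply Lemma~\ref{lem:gauss} to the $\mathbf x_i$ with $\tau=\eta$, and to the $v_i$ with $q=1$ and $\tau=1$. By the triangle inequality, the block is $(\kappa,2,2\sigma_e)$-identifying with probability at least $1-4e^{-c\eta^2m}$. Theorem~\ref{thm:res} gives the first inequality.

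For the second we may assume that $\sigma_e>0$. Two parameters at distance $2\sigma_e\lambda^*$ give distributions with Kullback--Leibler divergence $2(\lambda^*)^2$, and hence with total variation distance at most $\lambda^*$. Lemma~\ref{lem:two} yields $\sigma_e\le\varepsilon/\lambda^*$, which completes the proof.
\end{proof}

\section{Conclusions}

The halving of the breakdown point in distributed robust learning comes from discarding the reliability of the local estimates. CDRL transmits this information and fuses the reports by a median of balls. In one round it preserves the breakdown point of any base learner, and its error up to a factor of five, with the optimal trade-off between outliers and failed machines. For black-box learners this gain requires exponentially many calls or long messages. For robust PCA and robust regression it is obtained from the residuals in polynomial time. We have not determined the best constants in Theorems~\ref{thm:main} and~\ref{thm:model}, or the best dependence on $\lambda^*$ in Theorems~\ref{thm:pca} and~\ref{thm:rlr}.

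\end{document}
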